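# Constrained Round Robin under Correlated Preferences: A Critical Window for Fair and Efficient Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider assigning $m$ papers to a fixed number of reviewers, with a fixed number of reviews per paper. Reviewers have Borda utilities, and their rankings follow a Mallows model with dispersion $\phi$. We determine when maximum welfare is compatible, with high probability, with envy-freeness up to one item (EF1). The answer is not monotone in $\phi$. If $\sqrt m(1-\phi)\to\infty$, Constrained Round Robin with a fixed turn order returns an EF1 allocation of maximum welfare with high probability. If $\sqrt m(1-\phi)\to0$, then with high probability every allocation of maximum welfare is envy-free. But if $1-\phi$ is of order $1/\sqrt m$, then with probability bounded away from zero no such allocation is envy-free even up to $\sqrt m$ items. These results hold for utilitarian-maximality and rank-maximality, with unbounded or balanced reviewer loads.

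## 1 Introduction

Reviewer assignments are usually chosen to maximize welfare, which leaves only the choice among optimal assignments to serve fairness. Aziz, Huang, Mattei and Segal-Halevi (2019) proposed the *Constrained Round Robin* (CRR) algorithm for this choice. Agents pick items in turn, and a pick is allowed only if the welfare target remains attainable.

At maximum welfare there can be no worst-case EF1 guarantee, even for Borda utilities. Aziz et al. therefore tested CRR on Mallows profiles. They found that it improves on plain welfare maximization, and they singled out strong but imperfect correlation as the interesting range. This suggests the question we study: *how correlated can preferences be before maximum welfare rules out EF1, and is CRR fair whenever fairness is possible?*

**Our Contribution.** We fix the number of agents and the number of copies per item, take Borda utilities, and let the number $m$ of items grow. The dispersion $\phi$ may depend on $m$ arbitrarily. Put $L=\min\{m,1/(1-\phi)\}$, the scale on which rankings disagree. For both welfare notions, and for unbounded or balanced loads, we prove the following. Here "w.h.p." means with probability tending to one.

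| Correlation | Range | Result |
|---|---|---|
| weak | $L=\omega(\sqrt m)$ | W.h.p. every welfare-maximal allocation is envy-free (Theorem 1). |
| critical | $L=\Theta(\sqrt m)$ | With probability bounded away from 0, none is envy-free up to $\sqrt m$ items (Theorem 2). |
| strong | $L=o(\sqrt m)$ | W.h.p. CRR with a fixed turn order is EF1 (Theorem 3). |

So in this model, CRR succeeds with high probability whenever any algorithm does. The last row includes every fixed $\phi<1$, and there the algorithm matters. With unbounded loads, a uniformly random welfare-maximal allocation violates EF1 for exactly half of the ordered pairs of agents w.h.p. (Proposition 1).

Three quantities explain the window. Chance creates utility differences of order $m^{3/2}$. Disagreement makes an agent discount other bundles by order $mL$. Tied ranks let the designer move utility of order $m^2/L$ at no cost in welfare. One of the last two dominates the first unless $L$ is of order $\sqrt m$.

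## 2 Related Work

Dickerson et al. (2014) showed that maximizing welfare is envy-free w.h.p. when many items are drawn independently and each agent has a constant expected advantage on the items she wins. Theorem 1 follows their idea. Manurangsi and Suksompong (2021) analyzed round robin for independent utilities. Bai and Gölz (2022) treated asymmetric agents, and Benadè et al. (2023) treated uniformly random rankings. Halpern, Psomas and Zhang (2026) allow correlation between agents but keep items independent. In the Mallows model items are dependent, and the advantage per item can be a vanishing fraction of its value.

Fair welfare-maximal allocations for Mallows profiles were studied experimentally by Aziz et al. (2019, 2023) and, for lexicographic preferences, by Hosseini et al. (2021). We know of no earlier theoretical analysis.

Our analysis of CRR resembles the carpool problem (Fagin and Williams 1983) and the $(1+\beta)$-choice process (Peres, Talwar and Wieder 2015), where occasional choices keep loads close. Here the input is dependent, and EF1 requires the time-averaged difference of loads to be controlled to within one item.

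## 3 Setting

### Agents and Utilities

Fix integers $n\ge2$ and $1\le r<n$. The agents are $N=[n]$ and the items are $[m]$. Agent $i$ gives item $o$ the rank $\sigma_i(o)$ and the additive utility $u_i(o)=m+1-\sigma_i(o)$. The permutations $\sigma_i$ are independent, with probability proportional to $\phi^{\mathrm{inv}(\sigma_i)}$, where $\mathrm{inv}$ counts inversions and $\phi=\phi(m)\in[0,1]$.

An allocation $p$ gives each item to exactly $r$ distinct agents. Under *unbounded loads* every allocation is feasible. Under *balanced loads* bundle sizes must differ by at most one.

The letters $c,C$ denote positive constants independent of $m$. We use $O_P,o_P$ for bounds in probability, $\|\cdot\|$ for the maximum norm, and $\|X\|_4=(\mathbb EX^4)^{1/4}$.

### Fairness

Let $U_i(p)=u_i(p(i))$. The envy of $i$ towards $j$ is
$$e_{ij}(p)=u_i(p(j))-u_i(p(i))=U_j(p)-U_i(p)-G_{ij}(p),\tag{1}$$
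where $G_{ij}(p)=\sum_{o\in p(j)}(\sigma_i(o)-\sigma_j(o))$.

An allocation is *envy-free* if all $e_{ij}\le0$. It is *envy-free up to $k$ items* (EF$k$) if each envy disappears after removing at most $k$ items from $p(j)$. It is *necessarily EF1* (NEF1) if it is EF1 for all positive utilities consistent with the rankings.

### Welfare

A feasible allocation is *utilitarian-maximal* (UM) if it maximizes $\sum_iU_i$. It is *rank-maximal* (RM) if it lexicographically maximizes the numbers of assignments of rank $1,2,\dots$. Each notion maximizes the sum of a strictly decreasing function of the assigned ranks. We fix W $\in\{$UM, RM$\}$ and call the corresponding allocations *maximal*.

An allocation is *ideal* if every item goes to $r$ agents who rank it highest. Under unbounded loads, maximal and ideal are the same.

Imagine that at *step* $t$ every agent *names* her item of rank $t$. The agents naming the same item at the same step form a *group* $E$. If $k$ agents named that item earlier, the group has $h=\min\{|E|,(r-k)^+\}$ copies, and its *type* is $(E,h)$. An allocation is ideal exactly when $h$ members of each group receive the item. A group is a *contest* if $0<h<|E|$. Let $Z$ be the number of contests.

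A member's *share* of the item is $s_i(o)=h/|E|$. Put
$$\bar U_i=\sum_o s_i(o)u_i(o),\qquad D_i=\sum_o s_i(o)-rm/n .$$
Every ideal $q$ satisfies $|U_i(q)-\bar U_i|\le mZ$.

**Lemma 1.** *A maximal allocation $p$ and an ideal allocation $q$ differ on at most $C(Z+\|D\|+1)$ items.*

*Proof.* Only balanced loads need an argument. For each item, pair the agents who hold it only in $q$ with those who hold it only in $p$, and draw an arc for each pair. No arc increases welfare. The arcs decompose into simple cycles and at most $\sum_i\big||q(i)|-|p(i)|\big|\le n(Z+\|D\|+1)$ simple paths.

Undoing a cycle keeps $p$ feasible, so no arc on a cycle decreases welfare. Its two ends therefore rank its item equally, and that item belongs to a contest. ∎

## 4 Mallows Profiles

We use two standard descriptions of the model. First, $\sigma_i$ is generated by independent variables $Y_{i,o}\in[m-o+1]$ with $\mathbb P(Y_{i,o}=k)\propto\phi^{k-1}$: the items $o=1,\dots,m$ in turn take the $Y_{i,o}$-th smallest free rank.

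Second, the same holds with items and ranks exchanged. Given the earlier steps, an agent names her $k$-th smallest unnamed item at step $t$ with probability
$$\frac{\phi^{k-1}}{1+\phi+\dots+\phi^{m-t}}\in\Big[(1-\phi)\phi^{k-1},\ \frac1L+\frac1{m-t+1}\Big].\tag{2}$$

Bhatnagar and Peled (2015, Theorem 1.1) show that for integers $d\ge1$,
$$\mathbb P(|\sigma_i(o)-o|\ge d)\le2\phi^d.\tag{3}$$
Hence this probability is at most $Ce^{-d/L}$. The largest displacement $M=\max_{i,o}|\sigma_i(o)-o|$ is therefore at most $CL\log m$, both w.h.p. and in $\|\cdot\|_4$.

**Lemma 2.**

1. *For fixed $k$ and distinct pairs $(o_l,t_l)$, $\mathbb P(\sigma_i(o_l)=t_l\text{ for all }l\le k)\le C/L^k$.*
2. *If $\phi\ge1/4$ and $|t-o|\le3L$, then $\mathbb P(\sigma_i(o)=t)\ge c/L$.*
3. *Two given agents share a contest at step $t$ with probability at most $C/L$, and at least $c/L$ if $L<t\le m-L$.*

*Proof.* If $\phi\ge1/4$ then $\phi^L\ge1/7$. So exchanging the items at two ranks at distance at most $5L$ changes a ranking's probability by a bounded factor.

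(1) We may assume $L>2k$ and that the pairs are compatible. Condition on the first $k-1$ pairs. By exchanges, at least $L/2$ ranks for $o_k$ are as likely as $t_k$ up to a constant factor. Now use induction.

(2) By (3), $\mathbb P(|\sigma_i(o)-o|<2L)>1/2$. So some rank within $2L$ of $o$ has probability at least $c/L$. Exchange it with $t$.

(3) The upper bound follows from part 1. If $\phi<1/4$, all agents name item $t$ at step $t$ with probability at least $2^{-n}$, by inequality (3). Otherwise take $o$ with $|o-t|\le L$. By part 2, with probability at least $c/L^2$ both agents give it rank $t$, some $r-1$ others rank it in $[t-L,t)$, and the rest in $(t,t+L]$. Sum over $o$. ∎

### Resampling

Replace one variable $Y_{i,o}$ by an independent copy, obtaining $\sigma_i'$. Let $J$ be the interval of ranks from $\sigma_i(o)$ to $\sigma_i'(o)$, inclusive. After $o$ is placed, the two sorted lists of free ranks are ordered entrywise and agree outside $J$. Each later item removes the same position from both lists.

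So only ranks in $J$ change. All moved items other than $o$ move in one direction, by a total distance of $|J|-1$. Consequently, the set of items that $i$ has named by any given step changes by at most one exchange.

Call $o$ *touched*. Also call $o'$ touched if, for some $j\ne i$, the rank $\sigma_j(o')$ lies in $J$ and either

- lies weakly between $\sigma_i(o')$ and $\sigma'_i(o')$, or
- equals $\sigma_l(o')$ for some $l\notin\{i,j\}$.

Let $\nu$ be the number of touched items. Given the other rankings, the condition for $j$ asks $\sigma_j$ to contain one of at most $n|J|$ fixed item–rank pairs. Lemma 2(1) and inequality (3) give
$$\mathbb E\nu^8\le C\,\mathbb E(1+|J|/L)^8\le C.$$

Groups at steps outside $J$ are unaffected. At steps in $J$, an untouched item forms only singleton groups, of the same types in both profiles, and its shares are unchanged. Hence the number of groups of a given type in an interval $I$ of steps changes by at most $C\nu$, and not at all if $J\cap I=\emptyset$. We call any statistic with these two properties *local to $I$*.

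Let $\Lambda(I)$ be the largest deviation of such a count from its mean, over all types and all subintervals of $I$.

**Lemma 3.** *Let $I$ have at most $\ell$ steps. If $F$ is local to $I$, then $\|F-\mathbb EF\|_4\le C\sqrt{\ell+L}$. If $\ell\ge L^{3/2}$, then $\|\Lambda(I)\|_4\le C\sqrt\ell$.*

*Proof.* Let $F^{i,o}$ be the resampled value. Burkholder's inequality for the Doob martingale gives the Efron–Stein type bound
$$\|F-\mathbb EF\|_4^2\le C\sum_{i,o}\|F-F^{i,o}\|_4^2 .$$
The interval $J$ meets $I$ with probability at most $Ce^{-\mathrm{dist}(o,I)/L}$. By Hölder's inequality each summand is at most $Ce^{-\mathrm{dist}(o,I)/(4L)}$, which proves the first claim.

For the second we use the following result of Móricz (1976). If every sum of $k$ consecutive terms of a sequence of length $K$ has fourth moment at most $(Ak)^2$, then the largest absolute partial sum has fourth moment at most $C(AK)^2$.

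Cut $I$ into pieces of $\lceil L\rceil$ steps. The largest deviation at their endpoints has fourth moment $O(\ell^2)$. Inside each piece, mark every $\lceil\sqrt L\rceil$-th step. For each of the $O(\ell/\sqrt L)$ marks, the deviation since the start of its piece has fourth moment $O(L^2)$. These moments sum to $O(\ell^2)$. Between marks, counts change by $O(\sqrt L)$. ∎

Both $D_i$ and $\bar U_i/m$ are local to $[m]$, the latter being the average over $t$ of $i$'s total share up to step $t$. By symmetry and Lemmas 2 and 3,
$$\|D\|=O_P(\sqrt m),\qquad \bar U_j-\bar U_i=O_P(m^{3/2}),\qquad Z=O_P(m/L).\tag{4}$$

**Lemma 4.** *Fix $\varepsilon>0$ and $i\ne j$. W.h.p. every allocation has $|G_{ij}|\le CmL$, and every ideal allocation has $G_{ij}\ge-\varepsilon mL$. If $\phi\ge1/4$, the last bound improves to $G_{ij}\ge cmL$.*

*Proof.* Let $G^+=\sum_o|\sigma_i(o)-\sigma_j(o)|$, which bounds $|G_{ij}|$ and has mean $O(mL)$. Suppressing the argument $o$, every ideal allocation satisfies
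$$G_{ij}\ge G^-:=\sum_o\big[(\sigma_i-\sigma_j)^+\mathbf 1\{s_j=1\}-(\sigma_j-\sigma_i)^+\mathbf 1\{s_j>0\}\big].$$
Exchange $i$ and $j$ in the expectation of the second term. Since $\sigma_j<\sigma_i$ and $s_i>0$ imply $s_j=1$,
$$\mathbb EG^-=\sum_o\mathbb E\big[(\sigma_i-\sigma_j)^+\mathbf 1\{s_j=1,\ s_i=0\}\big]\ge0 .$$
Suppose $\phi\ge1/4$, and take an interval of $3\max\{1,\lfloor L/3\rfloor\}$ ranks containing $o$. With probability at least $c$, exactly $r$ agents, including $j$, rank $o$ in its first third, and the others, including $i$, in its last third. So $\mathbb EG^-\ge cmL$.

Resampling changes $G^\pm$ by at most $C\nu$ times the largest displacement in the two profiles. The Efron–Stein inequality gives $\operatorname{Var}G^\pm\le CmL^2\log^2m=o(m^2L^2)$. ∎

## 5 Combining Welfare and Fairness

When correlation is weak, disagreement alone removes envy.

**Theorem 1.** *If $L=\omega(\sqrt m)$, then under unbounded or balanced loads, w.h.p. every maximal allocation is envy-free.*

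*Proof.* By (1), (4) and Lemma 4, ideal allocations have $e_{ij}\le-cmL+O_P(m^{3/2})$. By Lemma 1, passing to a maximal allocation adds $O_P(m^{3/2})$. ∎

For the negative result, we need the utilities to fluctuate in a way that equalizing bundle sizes cannot undo. Let $F=(\bar U_1-\bar U_2)/m$.

**Lemma 5.** *Suppose $L\to\infty$ and $L=O(\sqrt m)$. Every subsequence has a further subsequence along which $(F,D)/\sqrt m$ converges in law to a centered Gaussian vector $(F^*,D^*)$ such that $\operatorname{Var}(F^*-\beta\cdot D^*)>0$ for every $\beta\in\mathbb R^n$.*

*Proof.* By Lemma 3 we may assume that the covariance matrices converge. Fix $\alpha,\beta$ and let $f=\alpha F-\beta\cdot D$. The contribution $f_I$ of the groups in an interval $I$ of steps is local to $I$.

*Normality.* Cut $[m]$ into intervals of length $\ell=\lceil m^{2/3}\rceil$. Replace each $f_I$ by its conditional expectation given the $Y_{i,o}$ with $o$ in $I$ or an adjacent interval. By the conditional Efron–Stein inequality, the mean square error is at most $Cme^{-\ell/(2L)}$, which is negligible.

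The new terms are 2-dependent, and their centered third absolute moments sum to $O(m\sqrt\ell)=o(m^{3/2})$. A standardized sum of centered 2-dependent variables $X_k$ with total variance $v$ is within Kolmogorov distance $Cv^{-3/2}\sum\mathbb E|X_k|^3$ of the normal law (Chen and Shao 2004). So $f/\sqrt m$ has a Gaussian limit, possibly degenerate. The Cramér–Wold theorem gives joint convergence.

*A perturbation.* It remains to show $\operatorname{Var}f\ge cm$ when $\alpha=1$. We use the Hammersley–Chapman–Robbins method. Let $d=\lceil KL\rceil$ for a large constant $K$, and cut the ranks into windows of length $2d$, the last possibly shorter.

Let $\mathcal G$ record $\sigma_2,\dots,\sigma_n$ and the set of items that agent 1 puts in each window. Given $\mathcal G$, her orders within the windows are independent Mallows permutations, and $f_I$ depends only on the order within $I$. Thus
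$$\operatorname{Var}f\ge\sum_I\mathbb E\operatorname{Var}(f_I\mid\mathcal G).\tag{5}$$

Fix a window $I=(a,a+2d]\subseteq(L,m-L]$. Choose $t\in(a,a+d]$ uniformly and move agent 1's item of rank $t+d$ forward to rank $t$. Write $\Delta$ for the resulting change in a statistic.

*The perturbation is hard to detect.* The new ranking has density $\rho=\frac1d\sum_t\phi^{k_t}$ relative to the old one. Here $k_t\in[-d,d]$ is the change in inversions caused by moving the item of rank $t$ back to rank $t+d$. So $\rho$ depends only on the relative order within $I$ and is independent of $\mathcal G$.

Generate that order rank by rank from $2d$ independent variables. Resampling one changes the relative labels by at most $4d$ in total. Kendall distance is at most footrule distance (Diaconis and Graham 1977), so at most $4d$ comparisons flip, and the $k_t$ change by at most $8d$ in total. Since $k\mapsto\phi^k$ is $(C/L)$-Lipschitz on $[-d,d]$, $\rho$ changes by at most $C/L$. Efron–Stein gives $\operatorname{Var}\rho\le C/L$.

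*The perturbation moves the mean.* Agent 1's share of the moved item rises by at most 1. Her shares of the $d$ items pushed back do not rise, and each of them that she was contesting loses at least $1/n$. By Lemma 2(3), for large $K$,
$$\mu:=\mathbb E\Delta D_1\le1-cK\le-1 .$$
By symmetry, $\mathbb E\Delta D_i=-\mu/(n-1)$ for $i\ne1$.

An agent's share changes only on items that she ranks in $I$. By Lemma 2(1), the expected number of items with a changed share is $O(1)$. Ranks change by $2d$ in total. Hence $\mathbb E\Delta\bar U_i=(m-a)\mathbb E\Delta D_i+O(L)$, and
$$\mathbb E\Delta f=\mu\Big[\frac n{n-1}\Big(1-\frac am\Big)-\beta_1+\frac1{n-1}\sum_{i>1}\beta_i\Big]+O(L/m).$$
For at least a third of the windows, the bracket has absolute value at least $1/4$. For these, Cauchy–Schwarz gives
$$\tfrac1{25}\le(\mathbb E\Delta f)^2=\big(\mathbb E[f_I(\rho-1)]\big)^2\le\frac CL\,\mathbb E\operatorname{Var}(f_I\mid\mathcal G).$$
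There are $\Omega(m/L)$ such windows, so (5) finishes the proof. ∎

**Theorem 2.** *If $L=\Theta(\sqrt m)$, then under unbounded or balanced loads there is $\delta>0$ such that, for all large $m$, with probability at least $\delta$ no maximal allocation is envy-free up to $\sqrt m$ items.*

*Proof.* It suffices to obtain a positive lower bound along each subsequence supplied by Lemma 5. There $F^*$ is a linear function of $D^*$ plus an independent nondegenerate Gaussian. So for every constant $K$, the event
$$F<-K\sqrt m,\qquad\|D\|<\sqrt m$$
has probability bounded away from zero.

Given $\sigma_j$ and $Y_{i,1},\dots,Y_{i,o-1}$, the probability that $\sigma_i(o)=\sigma_j(o)$ is at most $1/L+1/(m-o+1)$, as in (2). The number of such coincidences is thus dominated by a sum of independent indicators with mean $\Theta(\sqrt m)$. Hence $Z\le C\sqrt m$ w.h.p.

When these events and the conclusion of Lemma 4 hold, (1) and Lemma 1 give $e_{12}(p)\ge(K-C)m^{3/2}$ for every maximal $p$, with $C$ independent of $K$. Take $K=C+2$, and recall that no item is worth more than $m$. ∎

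## 6 The W-CRR Algorithm

We study W-CRR with the fixed turn order $1,\dots,n,1,\dots,n,\dots$. On her turn, an agent takes her best new item for which the partial allocation still extends to a maximal one. She is skipped if there is none. Aziz et al. (2019) show that the extension test takes polynomial time. Their pseudocode may also reorder agents within a round, which we discuss after the proof.

**Theorem 3.** *If $L=o(\sqrt m)$, then under unbounded or balanced loads, W-CRR with a fixed turn order is EF1 w.h.p. If also $L\to\infty$, it is envy-free w.h.p.*

Throughout this section $L=o(\sqrt m)$. By passing to subsequences, we assume that either $L\to\infty$ or $L$ is bounded. In the second case constants may depend on the bound. We first treat unbounded loads, and let $q$ be the output.

### CRR as Load Balancing

A *run* is a sequence $x(t)\in\mathbb Z^n$ that evolves as follows. In each group at step $t$, the $h$ members with the smallest *keys* $x_i(t-1)+i/n$ win, and their coordinates increase by one.

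Let $x_i(t)$ count the items of $q(i)$ that $i$ ranks at most $t$. This is the run starting at $0$. Indeed, a pick is allowed exactly when its group has an unclaimed copy, so every agent picks in order of rank. A member $i$ of a group at step $t$ obtains its item exactly when a copy is left at her turn in round $x_i(t-1)+1$. These turns occur in the order of the keys. Moreover,
$$U_i(q)=\sum_{t=1}^m x_i(t).\tag{6}$$

Let $y$ be another run on the same profile, and put $z=x-y$. In each group, pair the agents winning only in $x$ with those winning only in $y$. For such a pair $(i,j)$, comparing keys gives $z_i<z_j$. So $z$ changes only by *transfers* of one unit from a larger coordinate to a smaller one.

It follows that $\min z$ never decreases, while $\max z$ and $\sum_i|z_i|$ never increase. A transfer lowers $Q=\sum_i z_i^2$ by $2(z_j-z_i-1)\ge0$. We write $\operatorname{osc}z=\max z-\min z$.

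### Stability

For $T\subseteq N$, let $\tilde x_T=\sum_{i\in T}x_i-\frac{|T|}n\sum_{i\in N}x_i$. In a group, $T$ must win at least $(h-|E\setminus T|)^+$ copies. We call further wins *surplus*. Surplus occurs only if a member of $T$ wins while a non-member loses.

Let $H_T(t)$ be the sum of $(h-|E\setminus T|)^+-h|T|/n$ over the groups up to step $t$. Then
$$\tilde x_T(t)=H_T(t)+(\text{surplus of $T$ up to step }t).\tag{7}$$

By symmetry, replacing $h|T|/n$ by $h|E\cap T|/|E|$ does not change $\mathbb EH_T(t)$. After this replacement every term is nonpositive, and it is at most $-1/n$ for a contest meeting both $T$ and its complement. By Lemma 2(3), there is $\kappa=c/L\le 1/L$ such that for $\emptyset\ne T\ne N$ and $(a,b]\subseteq I$,
$$H_T(b)-H_T(a)\le C(1+\Lambda(I))-\kappa(b-a).\tag{8}$$

**Lemma 6.** *For all $t$ and $B\ge1$, $\mathbb P(\operatorname{osc}x(t)>BL)\le C/B^2$.*

*Proof.* Let $\Phi=\max_T\tilde x_T$, so that $\operatorname{osc}x\le2\Phi$. Fix $I=(s,t]$, and let $\lambda=n+C(1+\Lambda(I))$ with $C$ from (8). Put $\Psi_T=\tilde x_T-\lambda|T|(n-|T|)$ and $\Psi=\max_T\Psi_T$. We show by induction on $b\in[s,t]$ that
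$$\Psi(b)\le(\Phi(s)-\kappa(b-s))^++\lambda.\tag{9}$$

Only $\emptyset\ne T\ne N$ needs checking. If all members of $T$ have larger loads than all non-members throughout $[s,b)$, then $T$ wins no surplus, and (7) and (8) suffice.

Otherwise let $a<b$ be the last time at which $x_i\le x_j$ for some $i\in T$ and $j\notin T$. After time $a$, the set $T$ wins at most $n$ surplus copies, so $\Psi_T(b)\le\Psi_T(a)+\lambda-\kappa(b-a)$. At time $a$,
$$\Psi_{T-i}+\Psi_{T+j}=2\Psi_T+x_j-x_i+2\lambda,$$
so $\Psi_T(a)+\lambda\le\Psi(a)$. The induction hypothesis at $a$ gives (9).

Thus $\Phi(t)\le(\Phi(s)-\kappa(t-s))^++n^2\lambda$. Take $s=\max\{0,t-\lceil2BL/\kappa\rceil\}$, and let $\pi(B)=\max_t\mathbb P(\Phi(t)>BL)$. Lemma 3 gives $\mathbb E\lambda^4\le CB^2L^4$, so $\pi(B)\le\pi(2B)+C/B^2$. Iterate, using that $\pi$ eventually vanishes. ∎

### Forgetting the Past

Lemma 6 bounds utility differences by $O_P(mL)$, which is not yet enough. We need the load differences to average out over time.

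Call a vector *level* if $x_1\ge\dots\ge x_n\ge x_1-1$, or equivalently if its keys are consecutive multiples of $1/n$ in some order. There is exactly one level vector with each total.

**Lemma 7.** *Let $L$ be bounded. For every positive integer $B$ there are $R,c>0$ with the following property. Suppose $s+R\le m$ and all items named by step $s$ are at most $s+B$. Then with conditional probability at least $c$, at step $s+R$ every agent has named exactly $[s+R]$, and every run that had oscillation at most $B$ at step $s$ is level.*

*Proof.* By (2), with probability at least $L^{-nR}$ every agent names her smallest unnamed item in each of the next $R$ steps. After $B$ of these steps, all have named exactly $[s+B]$. Each later step adds one to the $r$ smallest keys $k_i$. This changes $\sum_{i<j}(k_i-k_j)^2$ by
$$r(n-r)-2\sum_{i\text{ wins},\ j\text{ loses}}(k_j-k_i).$$
Keys are distinct multiples of $1/n$, so this is at most $-2/n$ unless the vector is level. Level vectors stay level. Hence a bounded $R$ suffices. ∎

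By (3), the hypothesis on named items fails with probability at most $Ce^{-B/L}$.

**Lemma 8.** *For each $\varepsilon>0$ there is $K$ such that the following holds for large $m$. Let $s+KL^2\le t\le(1-\varepsilon)m$, and let $y$ start at step $s$ from the level vector with the same total as $x(s)$. Then $\mathbb E\|x(t)-y(t)\|\le\varepsilon L$.*

*Proof.* The vector $z=x-y$ sums to zero, so $\|z\|\le\operatorname{osc}z$. By Lemma 6, choose $B$ so that the event $A=\{\operatorname{osc}z(s)\le BL\}$ satisfies $\mathbb E[\mathbf 1_{A^c}\operatorname{osc}z(s)]\le\varepsilon L/2$. Let $\theta=\varepsilon/(2+4B)$.

We will find $\delta>0$ and $R=O(L^2)$ such that, for $s\le a\le(1-\varepsilon)m$,
$$\mathbb E\big[\mathbf 1_A(Q(a)-Q(a+2R))\big]\ge\delta L^2\big(\mathbb P(A,\ \operatorname{osc}z(a)>\theta L)-\theta\big).\tag{10}$$
This suffices. On $A$ we have $Q(s)\le nB^2L^2$. So after boundedly many periods of length $2R$, the probability in (10) is at most $2\theta$, and by monotonicity it stays so. Then $\mathbb E\operatorname{osc}z(t)\le\varepsilon L/2+\theta L+2\theta BL=\varepsilon L$.

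*Bounded $L$.* Outside an event of probability $\theta$, on $A$, both runs meet the hypotheses of Lemma 7 at step $a$ with a suitable constant. With conditional probability at least $c$, both then become level and hence equal. If $z(a)\ne0$, this lowers $Q$ by at least one, proving (10).

*Unbounded $L$: a likely event.* Put $g=\theta L/n$ and $R=\lceil K'L^2\rceil$. Cut $(a,a+2R]$ into pieces of $\lceil\eta L^2\rceil$ steps, ignoring any remainder. We choose $K'$ large and then $\eta$ small so that, for large $m$, the following hold together with probability at least $1-\theta$.

- **(i)** Every $\emptyset\ne T\ne N$ wins more than $nL$ surplus copies in $x$ during $(a,a+R]$.
- **(ii)** Over each piece, every $x_i-x_j$ varies by less than $g/10$.
- **(iii)** Each piece contains, for every pair $i,j$, at least $c\eta L$ contests with $E=\{i,j\}$.

For (i), equations (7) and (8) with Lemmas 3 and 6 bound the surplus below by $cK'L-O_P(\sqrt{K'}L)$.

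For (ii), loads depart from cumulative shares only in contests, and cumulative shares have equal means. So the variation over a piece $I$ is at most $C(1+\eta L+\Lambda(I))$. Each of the $O(K'/\eta)$ pieces fails with probability $O(\eta^2/\theta^4)$.

For (iii), take $2L<t\le m-2L$. Call $o$ *good* if $|o-t|\le L$ and exactly $r-1$ agents, neither of them $i$ or $j$, named it before step $t$. By Lemma 2(2), the expected number of good items is at least $cL$. By (3), each agent has in expectation at most $CL$ items in $[1,t+L]$ still unnamed. These counts are local to $\{t\}$, so they fluctuate by $O_P(\sqrt L)$.

Thus, with probability $1-o(1)$, the counts obey the same bounds with different constants. Given such a past, (2) shows that $i$ and $j$ alone name the same good item with probability at least $c/L$. By Markov's inequality, w.h.p. at least half the steps of each piece have such a past. Comparison with a binomial variable of mean $\Theta(\eta L)$ gives (iii).

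*Unbounded $L$: the decrease of $Q$.* Assume (i)–(iii) and $\operatorname{osc}z(a)>\theta L$. Split $N$ into nonempty sets $N^+,N^-$ with $z_i(a)-z_j(a)\ge g$ for $i\in N^+$ and $j\in N^-$. Call a transfer from $N^+$ to $N^-$ a *crossing*.

Only crossings shrink this gap, each by at most 2. So while there have been fewer than $g/4$ crossings, the gap is at least $g/2$, and the next crossing lowers $Q$ by at least $g-2$. To prove (10), it is therefore enough to find $\min\{g/4,c\eta L,L\}$ crossings by time $a+2R$. Suppose there are fewer.

*Case 1: $|x_i-x_j-g/4|\le1$ at some time in $[a,a+R]$, for some $i\in N^+$ and $j\in N^-$.* By (ii), throughout the next piece $0<x_i-x_j<g/2$, and hence $y_i<y_j$. Every contest $\{i,j\}$ in that piece is a crossing, contradicting (iii).

*Case 2: otherwise.* Let $v=x-\frac g4\mathbf 1_{N^+}$. All comparisons in $v$ between $N^+$ and $N^-$ are strict and constant during $[a,a+R]$. Let $T$ be the set of agents who lie above the whole opposite class in $v$. Then $T$ is nonempty, lies within one class, and is above all other agents in $v$.

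If $T\subseteq N^+$, then $T$ is also above all others in $x$. It wins no surplus, contradicting (i).

If $T\subseteq N^-$, then $T$ is above $N^-\setminus T$ in $x$ and above $N^+$ in $y$. Consider a group in which $T$ wins surplus in $x$. All its members from $N^-\setminus T$ win in $x$, so some member from $N^+$ loses. Hence $N^+$ wins fewer than
$$\min\{|E\cap N^+|,\ h-|E\cap(N^-\setminus T)|\}$$
copies in $x$. It wins at least this many in $y$, so the group produces a crossing. By (i) there are more than $L$ such groups, a contradiction. ∎

**Lemma 9.** *Let $S=U_j(q)-U_i(q)$. Then $S=\mathbb ES+o_P(mL)$ and $\mathbb ES\le m$. If $L$ is bounded, then $\mathbb ES\le(1-c)m$.*

*Proof.* *Concentration.* Fix $\varepsilon$, take $K$ from Lemma 8, and cut the steps into blocks of length $\ell=\lceil KL^2/\varepsilon\rceil$. Restart $y$ as in that lemma at the beginning of each block, and let $S'=\sum_t(y_j(t)-y_i(t))$.

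The quantity $\mathbb E\|x(t)-y(t)\|$ is always at most $CL$. It is at most $\varepsilon L$ for all but $O(\varepsilon m)$ steps. By (6), $\mathbb E|S-S'|\le C\varepsilon mL$.

A resampling affects only blocks that, including their starting times, meet $J$. In such a block it changes every $y(t)$ by at most $C\nu$ in $\ell_1$-norm, for three reasons:

- The initial total changes by at most one.
- During $J$, the counts of singleton groups change by at most $C\nu$, and there are at most $C\nu$ other groups.
- Outside $J$, the distance between the two runs does not grow.

So $S'$ changes by at most $C\nu(\ell+|J|)$. Efron–Stein gives $\operatorname{Var}S'\le Cm\ell^2$, which is $o(m^2L^2)$ because $L=o(\sqrt m)$. Now let $\varepsilon\to0$.

*The mean.* Let $x'$ be the run starting at $\mathbf e_1=(1,0,\dots,0)$. Then $x'(t)-x(t)$ is always a standard unit vector. The extra unit moves agent 1 to the end of the turn order, so $(x_2',\dots,x_n',x_1'-1)$ has the same law as $x$. Therefore $\mathbb Ex_i(t)=\mathbb Ex'_{i+1}(t)\ge\mathbb Ex_{i+1}(t)$ for $i<n$, and
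$$\mathbb Ex_1(t)-\mathbb Ex_n(t)=1-\mathbb P(x'(t)=x(t)+\mathbf e_1).$$
This gives $\mathbb ES\le m$.

Now let $L$ be bounded, and let $t$ be a multiple of $n$ exceeding a suitable constant. By Lemmas 6 and 7, with probability at least $c$ both $x(t)$ and $x'(t)$ are level, with totals $rt$ and $rt+1$. Then $x'(t)=x(t)+\mathbf e_1$. Summing over $t$ gives the last claim. ∎

### Proof of Theorem 3

*Unbounded loads.* Combine (1) with Lemmas 4 and 9. If $L\to\infty$, then $e_{ij}(q)\le-cmL$ w.h.p. If $L$ is bounded, then $e_{ij}(q)\le(1-c)m$ w.h.p.

An item named by $k$ agents has handed out $\min\{r,k\}\ge rk/n$ copies. Also, no item above $t+M$ is named by step $t$. Hence
$$rt\le\sum_ix_i(t)\le r(t+M).\tag{11}$$
For bounded $L$, Lemma 6 now shows that w.h.p. $j$ holds an item that she ranks at most $\sqrt m$. It is worth at least $m-\sqrt m-2M=m-o(m)$ to $i$, so removing it ends the envy.

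*Balanced loads.* Let $R=\lceil L^{3/2}m^{1/4}\rceil$ and $s=m-R$. Then $L^2=o(R)$, $R=o(m)$ and $R^2/L=o(mL)$. Fix balanced bundle sizes $b_i$ with total $rm$.

Keep the outcome of $q$ in all groups up to step $s$. By the max-flow min-cut theorem, the later groups can complete it to an ideal allocation with sizes $b_i$ provided that, for every $T$,
$$\sum_{i\in T}x_i(s)+\sum_{\text{groups after }s}(h-|E\setminus T|)^+\le\sum_{i\in T}b_i .$$
Equality holds for $T=\emptyset$ and $T=N$. For other $T$, by (8) and Lemmas 3 and 6, the left side equals
$$\frac{|T|rm}n+\tilde x_T(s)+H_T(m)-H_T(s)\le\frac{|T|rm}n-\frac{cR}L+O_P(L+\sqrt R).$$
So w.h.p. the completion exists, and then every maximal balanced allocation is ideal.

In the first $\min_ix_i(s)$ rounds, each pick made under unbounded loads belongs to this completion. By induction, W-CRR makes the same picks under balanced loads. By (11) and Lemma 6, w.h.p. $\max_ix_i(m-3R)\le\min_ix_i(s)$. So the two outputs differ only in contests after step $m-3R$.

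There are $O_P(R/L)$ such contests. Their items are worth at most $3R+2M=O_P(R)$ to every agent. Each $e_{ij}$ therefore changes by $o_P(mL)$, and $j$ keeps the valuable item found above. Both conclusions carry over. ∎

Applying Theorems 1–3 along subsequences gives the following.

**Corollary.** *Under unbounded or balanced loads, the following are equivalent: (a) w.h.p. some maximal allocation is EF1; (b) w.h.p. W-CRR with a fixed turn order is EF1; (c) $\sqrt m(1-\phi)$ has no limit point in $(0,\infty)$.*

**Remark (other orders).** Suppose loads are unbounded and the order within each round is arbitrary. The difference $z$ between the fixed-order loads and the new loads then changes by moves of one unit from $j$ to $i$ with $z_i\le z_j$.

Writing $z(T)=\sum_{l\in T}z_l$, such moves preserve $z(T)\le|T|(n-|T|)$ for all $T$. Indeed, before a move into $T$,
$$2z(T)\le z(T-i)+z(T+j)\le2|T|(n-|T|)-2 .$$
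So each $U_i$ changes by at most $(n-1)m$. For $L=o(\sqrt m)$, the output is therefore w.h.p. envy-free if $L\to\infty$, and envy-free up to $2n-1$ items if $L$ is bounded.

### Random Tie-Breaking and NEF1

**Proposition 1.** *If $L=o(\sqrt m)$ and loads are unbounded, then w.h.p. a uniformly random maximal allocation satisfies the EF1 condition for exactly half of the ordered pairs of distinct agents.*

*Proof.* By (1) and Lemma 4, it suffices to show that $|U_1-U_2|/(mL)\to\infty$ in probability. Contests are decided independently and uniformly.

If $L\to\infty$, these decisions add $O_P(m\sqrt Z)=o_P(m^{3/2})$ to $\bar U_1-\bar U_2$, and Lemma 5 applies.

If $L$ is bounded, Lemmas 2 and 3 show that w.h.p. agents 1 and 2 share at least $cm$ contests in the first $m/2$ steps. Each contributes variance at least $cm^2$, and every contest contributes a term bounded by $m$. The Berry–Esseen theorem, applied given the profile, finishes the proof. ∎

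Finally, EF1 in Theorem 3 cannot be strengthened to NEF1.

**Proposition 2.** *For fixed $\phi\in(0,1)$, under unbounded or balanced loads, w.h.p. no maximal allocation is NEF1.*

*Proof.* Let $k=4n$. Call $t$ *bad* if all agents have named exactly $[t]$ by step $t$, after which agent 1 names $t+k,t+1,\dots,t+k-1$ and the others name $t+1,\dots,t+k$.

By Lemma 7 and (2), the expected number of bad $t$ is at least $cm$. A resampling changes this number by at most $|J|+k+1$, so its variance is $O(m)$. Hence w.h.p. some $t$ is bad. By the proof of Theorem 3, w.h.p. all maximal allocations are ideal.

In an ideal allocation, agent 1 gets one of the items $t+1,\dots,t+k$, and some agent $j$ gets at least four. NEF1 for $j$ requires her to hold at most one item fewer from $[t]$ than agent 1 does. She then holds at least two more from $[t+k]$, which violates NEF1 for agent 1. ∎

## 7 Conclusions

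For a fixed number of agents with Mallows rankings and Borda utilities, maximum welfare and EF1 conflict with non-vanishing probability only when $1-\phi$ is of order $1/\sqrt m$. Outside this window, CRR attains both with high probability. Our results are asymptotic, and do not predict the frequencies in small experiments. It remains open how the window moves when the number of agents grows with $m$, and what the limiting probability of a conflict is inside it.
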